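# Optimal-rate approximation of average cost Markov decision processes using stratified empirical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an average cost Markov decision process with Borel state and action spaces and possibly unbounded cost, whose transition kernel has a Lipschitz density with respect to a probability measure $\mu$. Dufour and Prieto-Rumeau replaced $\mu$ by an empirical distribution $\mu_n$ and bounded the error of the resulting $n$-state model by the Wasserstein distance $W_1(\mu,\mu_n)$, which is at best of order $n^{-1/d}$ on the $d$-dimensional cube. For policies they also required uniform geometric ergodicity. We remove the ergodicity hypothesis, and we replace the Wasserstein distance by quadrature errors on a small non-random family of functions. For a $d$-dimensional, possibly unbounded, state space and a bounded Euclidean action space, a stratified sample of $n$ states then gives the optimal value and a stationary policy with error $O(n^{-1/2-1/d}\sqrt{t+\log n})$, with probability at least $1-e^{-t}$. This is faster than both the quantization and the Monte Carlo rates. A matching lower bound, including the logarithm and the dependence on $t$, holds for all adaptive randomized methods that use $n$ states. An inventory model without ergodicity illustrates the results.

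**Keywords:** Markov decision processes; long-run average cost; stratified sampling; concentration inequalities; minimax rates

**AMS Subject Classification:** 90C40; 65C05

## 1. Introduction

The subject of this paper is the approximation of a Markov decision process (MDP) on general spaces by a model with $n$ states, under the long-run expected average cost criterion. We ask how accurately such a model can reproduce the optimal value, and how good a policy it can provide.

Our starting point is the work of Dufour and Prieto-Rumeau [5]. They consider a kernel $Q(dy|x,a)=q(y|x,a)\mu(dy)$ with Lipschitz density. They replace $\mu$ by the empirical distribution $\mu_n$ of an i.i.d. sample, and the action sets by subsets within Hausdorff distance of order $\mathfrak d$. Their Theorems 4.3 and 5.5 bound the error in the optimal value, and the loss of the computed policy, by

$$C\,\big(W_1(\mu,\mu_n)+\mathfrak d\big).\tag{1.1}$$

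Their Theorems 4.4 and 5.6 deduce that an error larger than a fixed $\varepsilon$ has probability exponentially small in $n$. The results on policies need a further hypothesis, Assumption E of [5], which makes all stationary policies uniformly geometrically ergodic. If $\mu$ is the Lebesgue measure on $[0,1]^d$, no choice of $n$ points makes (1.1) of smaller order than $n^{-1/d}$.

Two rates are known for related finite state approximations. Deterministic grids give error bounds that are at best of the order $n^{-1/d}$ of the mesh. See Chow and Tsitsiklis [4] for discounted costs, and Saldi, Yüksel and Linder [15] and Kara and Yüksel [11] for average costs. Random grids give $n^{-1/2}$. This was shown by Rust [14] for discounted problems with finitely many actions, and by Belomestny, Schoenmakers and Zorina [2] for finite horizon problems with compact state and action spaces. Zhou, Song and Yüksel [18] give general perturbation bounds for the discounted and average criteria, and apply them to models learned from data.

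Our contributions are the following.

- **A faster rate.** Under the hypotheses that [5] uses for the value alone, we bound the errors of both the value and the policy by a multiple of $s\sqrt{(t+\log n)/n}+\mathfrak d$, with probability at least $1-e^{-t}$, when the action space is bounded and Euclidean. Here $s$ is the resolution of the sampling scheme. It is bounded for i.i.d. samples on any Borel space, and it is of order $n^{-1/d}$ for stratified samples in dimension $d$. See Theorem 5.6, which also allows other action spaces, and Corollary 5.7.
- **No ergodicity.** We only assume that the optimality equation of the original model has a solution. Stationary policies may have several recurrent classes, in the original and in the approximating model. With finite approximating action sets, the policy is computed from one linear program.
- **Optimality.** No method that evaluates $q(y|\cdot,\cdot)$ at $n$ points $y$, even if these are chosen adaptively and at random, improves on the order $n^{-1/2-1/d}\sqrt{t+\log n}$ (Theorem 6.2 and Corollary 6.3).

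The main difficulty concerns the policy. It is computed from a relative value function $u$ that depends on the sample, so a concentration inequality for a fixed integrand does not apply to $u$. Taking the supremum over all Lipschitz functions leads back to (1.1). Nor can we assume that $u$ is close to a given solution of the true optimality equation: without ergodicity, solutions need not be unique up to a constant, even in finite models [16]. We show instead that the bounded approximate solutions of the sampled equation can all be approximated, at accuracy $\varepsilon$, from a non-random family of only $\varepsilon^{-C}$ Lipschitz functions (Lemma 5.2 and Proposition 5.3).

Several ingredients come from elsewhere. For a single Lipschitz integral, the rate $n^{-1/2-1/d}$ and the use of bump functions for lower bounds are due to Bakhvalov [1]. See Haber [7] for stratified sampling and Kunsch and Rudolf [13] for the dependence on the confidence level. Randomized rates for linear integral equations and parametric integrals were obtained in [8,9]. The iterated covering in Section 5 adapts the construction of exponential attractors from a smoothing property, as in Efendiev, Miranville and Zelik [6]. The observation that the error in the value only involves one test function is implicit in [5] and explicit in [18]. Solving an average cost problem through a discount factor tied to the accuracy is also a known device; see, e.g., [17] for finite models.

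We measure the size of an approximation by its number of states. We do not claim optimality in the number of arithmetic operations, and our constants may grow quickly with the dimension.

Section 2 presents the control model and the hypotheses. Section 3 introduces the approximating models and the sampling schemes. Sections 4 and 5 deal with the optimal value and with policies, respectively. The lower bound is proved in Section 6, and Section 7 treats an inventory model.

**Notation.** For a measure $\gamma$ we write $\gamma(v)=\int v\,d\gamma$, and $\delta_y$ is the Dirac measure at $y$. The Lipschitz constant of $v$ is $\operatorname{Lip}(v)$, and products of metric spaces carry the sum metric. Given a weight $w\ge1$, we put

$$\|v\|_w=\sup_x |v(x)|/w(x),\qquad \|v\|_*=\|v\|_w+\operatorname{Lip}(v).$$

The Hausdorff distance is $\rho_H$, and $W_1(\mu,\nu)=\sup\{|\mu(F)-\nu(F)|:\operatorname{Lip}(F)\le1\}$. A statement holds *with probability at least $p$* if it holds on a measurable event of probability at least $p$.

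## 2. The control model

Let $\mathcal M=(X,A,\{A(x):x\in X\},Q,c)$ be a Markov control model. The state space $X$ and the action space $A$ are Borel spaces with metrics $\rho_X$ and $\rho_A$. The kernel $Q$ and the cost $c$ are defined on $\mathbb K=\{(x,a):a\in A(x)\}$, and we write $Qv(x,a)=\int v(y)Q(dy|x,a)$. Policies are defined as usual [10, Chapter 2], and a measurable selector $f(x)\in A(x)$ is identified with a deterministic stationary policy. The average cost and its optimal value are

$$J(x,\pi)=\limsup_{m\to\infty}\frac1m E^{\pi,x}\Big[\sum_{k=0}^{m-1}c(x_k,a_k)\Big],\qquad J^*(x)=\inf_\pi J(x,\pi).$$

Our hypotheses involve a constant $L\ge1$ and a function $w:X\to[1,\infty)$.

**Assumption A.**

(A1) Each $A(x)$ is non-empty and compact, and $\rho_H(A(x),A(x'))\le L\rho_X(x,x')$.

(A2) The functions $w$ and $c$ are $L$-Lipschitz, and $|c(x,a)|\le Lw(x)$.

**Assumption B.**

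(B1) There is a probability measure $\mu$ on $X$ such that $Q(dy|x,a)=q(y|x,a)\mu(dy)$.

(B2) We have $0\le q(y|x,a)\le Lw(x)$. The function $q$ is $L$-Lipschitz in $y$ and $L$-Lipschitz in $(x,a)$. The function $y\mapsto w(y)q(y|x,a)$ is $Lw(x)$-Lipschitz.

(B3) For some $\bar x\in X$ and $\mathfrak a>0$, $M:=\int \exp\{\mathfrak a\rho_X(x,\bar x)\}\,\mu(dx)<\infty$.

**Assumption C.** There are $g^*\in\mathbb R$ and a measurable function $h$ with $\|h\|_w\le L$ such that

$$g^*+h(x)=\min_{a\in A(x)}\{c(x,a)+Qh(x,a)\}\quad\text{for all }x\in X.\tag{2.1}$$

*Remark 2.1.* Assumptions A and B are those of [5], with the constants merged into $L$. We have omitted the drift inequality of [5], which follows from Lemma 2.3(i) below. Assumption C of [5] states that the discounted value functions satisfy $\sup_{0<\alpha<1}\|V^*_\alpha-V^*_\alpha(\bar x)\|_w<\infty$. By [5, Proposition 2.4], this and Assumptions A and B give a solution of (2.1) with $\|h\|_*<\infty$. Hence Assumptions A–C of [5] imply ours, for $L$ large enough.

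Assumptions A–C are in force until the end of Section 5. A *constant*, denoted by $C,C_1,\dots$, depends only on $X$, $A$, the sets $A(x)$, $\mu$, $w$ and $L$, and $C$ may change from line to line. Further dependence is stated or shown by a subscript. In particular, constants are uniform over all $c$ and $q$ that satisfy the assumptions.

We will use the standard verification argument in the following form.

**Lemma 2.2.** *Consider a control model with cost $c$ and any kernel $P$, and fix a policy and an initial state such that $\sup_kE[w(x_k)]<\infty$. Let $g\in\mathbb R$, and let $u$ and $\phi\ge0$ be measurable with finite $w$-norm. If, almost surely for all $k\ge1$,*

$$c(x_k,a_k)+Pu(x_k,a_k)-u(x_k)-g\le\phi(x_k),$$

*then the average cost is at most $g+\limsup_kE[\phi(x_k)]$. If instead the left-hand side is at least $-\phi(x_k)$, then the average cost is at least $g-\limsup_kE[\phi(x_k)]$.*

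*Proof.* Take expectations and sum over $k$. The terms in $u$ telescope, and $E[u(x_k)]$ is bounded. □

**Lemma 2.3.**

(i) *There is a constant $b\ge1$ such that $Q(w\phi)\le b\|\phi\|_{L^2(\mu)}$ on $\mathbb K$ for every measurable $\phi\ge0$. In particular, $Qw\le b$.*

(ii) *If $F$ is Lipschitz on $\mathbb K$, then $x\mapsto\min_{a\in A(x)}F(x,a)$ is $(1+L)\operatorname{Lip}(F)$-Lipschitz.*

(iii) *If $\|v\|_*<\infty$, then $y\mapsto v(y)q(y|x,a)$ is $2L^2\|v\|_*w(x)$-Lipschitz.*

(iv) *We have $|g^*|+\|h\|_*+\operatorname{Lip}(c+Qh)\le C$, and $J^*(x)=g^*$ for all $x$.*

*Proof.* (i) Integrating $q(y|x,a)\le q(z|x,a)+L\rho_X(y,z)$ with respect to $\mu(dz)$ gives

$$q(y|x,a)\le\bar q(y):=1+L\int\rho_X(y,z)\mu(dz).$$

Both $\bar q$ and $w$ grow at most linearly, so $b=\|\bar qw\|_{L^2(\mu)}$ is finite by (B3). Now apply the Cauchy–Schwarz inequality.

(ii) By (A1), a minimizer in $A(x)$ is within $L\rho_X(x,x')$ of a point of $A(x')$.

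(iii) We argue as in [5, Lemma 2.5], omitting $(x,a)$ from $q$. First,

$$w(y)|q(y)-q(z)|\le|w(y)q(y)-w(z)q(z)|+q(z)|w(y)-w(z)|\le2L^2w(x)\rho_X(y,z).$$

The claim follows because $|v(y)q(y)-v(z)q(z)|\le\|v\|_ww(y)|q(y)-q(z)|+Lw(x)|v(y)-v(z)|$.

(iv) Equation (2.1) at $\bar x$ and (i) bound $|g^*|$. By (B2),

$$\operatorname{Lip}(Qv)\le L\mu(|v|)\quad\text{whenever }\|v\|_w<\infty.\tag{2.2}$$

This bounds $\operatorname{Lip}(c+Qh)$, and then (ii) bounds $\operatorname{Lip}(h)$. Finally, apply Lemma 2.2 with $\phi=0$ to an arbitrary policy and to a minimizing selector in (2.1). □

## 3. The approximating control models

The action sets are approximated as in [5], except that we allow $\mathfrak d=0$ and do not require continuity in $x$. The following hypothesis is also in force until the end of Section 5.

**Assumption D.** We are given $\mathfrak d\ge0$ and non-empty compact sets $A_{\mathfrak d}(x)\subseteq A(x)$ such that $\mathbb K_{\mathfrak d}=\{(x,a):a\in A_{\mathfrak d}(x)\}$ is a Borel set and $\rho_H(A(x),A_{\mathfrak d}(x))\le\mathfrak dw(x)$.

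For Lipschitz $F$ on $\mathbb K$, this gives

$$0\le\min_{a\in A_{\mathfrak d}(x)}F(x,a)-\min_{a\in A(x)}F(x,a)\le\operatorname{Lip}(F)\,\mathfrak d\,w(x).\tag{3.1}$$

A Borel set with non-empty compact sections admits a sequence of measurable selectors that is dense in every section [12, Theorems 28.8 and 12.13]. Therefore the maxima and minima over $A_{\mathfrak d}(x)$ that appear below are measurable. They are attained by measurable selectors [10, Proposition D.5].

A probability measure $\nu$ on $X$ is called *admissible* if its support $\Gamma$ is finite and

$$W_1(\mu,\nu)\le\mathfrak c:=1/(64L^2).$$

For $(x,a)\in\mathbb K$, put

$$K_\nu u(x,a)=\int u(y)q(y|x,a)\nu(dy),\qquad\beta_\nu=K_\nu1.$$

By (B2),

$$|K_\nu u(x,a)|\le Lw(x)\,\nu(|u|),\qquad\operatorname{Lip}(K_\nu u)\le L\,\nu(|u|).\tag{3.2}$$

**Lemma 3.1.** *If $\nu$ is admissible, then $\beta_\nu\ge1/2$ and $\nu(w)\le\mu(w)+1$. The stochastic kernel defined by $Q_\nu u=K_\nu u/\beta_\nu$ satisfies*

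$$Q_\nu w(x,a)\le\tfrac12w(x)+2b\le3b\,w(x).\tag{3.3}$$

*Proof.* The Lipschitz conditions in (A2) and (B2) give $|\beta_\nu-1|\le L\mathfrak c$, $\nu(w)\le\mu(w)+L\mathfrak c$ and $K_\nu w(x,a)\le b+L\mathfrak cw(x)$. Since $L\mathfrak c\le1/4$, the claims follow. □

**Definition 3.2.** For admissible $\nu$, let $\mathcal M_{\nu,\mathfrak d}=(X,A,\{A_{\mathfrak d}(x):x\in X\},Q_\nu,c)$. Its optimal average cost is $J^*_{\nu,\mathfrak d}(x)$, and its dynamic programming operator is

$$Tu(x)=\min_{a\in A_{\mathfrak d}(x)}\{c(x,a)+Q_\nu u(x,a)\}.$$

A measurable selector that attains this minimum for all $x\in X$ is *greedy for $u$*.

For $\nu=\mu_n$ this is the model of [5]. From time $1$ on its state belongs to $\Gamma$, and by (3.3) every policy satisfies $\limsup_kE[w(x_k)]\le4b$.

The next quantity takes the place of the Wasserstein distance in our estimates.

**Definition 3.3.** Let $\mathcal V$ be a non-empty finite set of functions with finite norm $\|\cdot\|_*$. Put

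$$\mathcal E_{\mathcal V}(x)=\max_{a\in A_{\mathfrak d}(x)}\max\Big\{|\beta_\nu(x,a)-1|,\ \max_{v\in\mathcal V}\frac{|K_\nu v(x,a)-Qv(x,a)|}{w(x)}\Big\},$$

$$\Delta(\mathcal V)=\max_{x\in\Gamma}\mathcal E_{\mathcal V}(x)+\|\mathcal E_{\mathcal V}\|_{L^2(\mu)}.$$

If $\ell\ge1$ and $\|v\|_*\le\ell$ for all $v\in\mathcal V$, then Lemma 2.3(iii) gives

$$\sup_x\mathcal E_{\mathcal V}(x)\le2L^2\ell\,W_1(\mu,\nu).\tag{3.4}$$

Also, the identity $Q_\nu u-K_\nu u=(1-\beta_\nu)Q_\nu u$ and (3.3) show that

$$|Q_\nu u(x,a)-K_\nu u(x,a)|\le3b\|u\|_w\,\mathcal E_{\mathcal V}(x)w(x)\quad\text{on }\mathbb K_{\mathfrak d}.\tag{3.5}$$

We now describe how $\nu$ is drawn.

**Definition 3.4.** A *sampling scheme of size $n$ and resolution $s>0$* consists of independent $X$-valued random variables $Y_1,\dots,Y_n$ and non-random weights $p_i\ge0$ such that $\sum_ip_i\operatorname{Law}(Y_i)=\mu$ and, for some points $z_i\in X$,

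$$\mathbb E\exp\{np_i\,\rho_X(Y_i,z_i)/s\}\le2\quad\text{for }i=1,\dots,n.\tag{3.6}$$

Its empirical distribution is $\nu_n=\sum_ip_i\delta_{Y_i}$.

We say that $X$ is *at most $d$-dimensional*, where $d>0$, if there is $C_X$ with the following property. For $R\ge1$ and $0<r\le R$, the ball $\{\rho_X(\cdot,\bar x)\le R\}$ is a union of at most $C_X(R/r)^d$ Borel sets of diameter at most $r$. Every Borel subset of $\mathbb R^d$ is at most $d$-dimensional.

**Proposition 3.5.**

(i) *An i.i.d. sample from $\mu$ with weights $1/n$ has resolution $\mathfrak a^{-1}\log_2(2M)$.*

(ii) *There are schemes of size $n$ whose resolution tends to zero as $n\to\infty$.*

(iii) *If $X$ is at most $d$-dimensional, there are schemes of every size $n$ with resolution $C_dn^{-1/d}$.*

*Proof.* Given a Borel set $B$ with $\mu(B)>0$, call $\varrho_B>0$ a *radius* of $B$ if

$$\int_B\exp\{\rho_X(y,z)/\varrho_B\}\,\mu(dy)\le2\mu(B)\quad\text{for some }z\in X.$$

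A set of diameter at most $r$ has radius $2r$. By (B3) and Jensen's inequality, any $B$ has radius $\mathfrak a^{-1}\log_2(2M/\mu(B))$, with $z=\bar x$. For this second radius, $\mu(B)\varrho_B\le C\sqrt{\mu(B)}$. Taking $B=X$ proves (i).

Consider a partition of $X$ into at most $n/2$ cells, discard the null cells, and put $S=\sum_B\mu(B)\varrho_B$. In the manner of Neyman's allocation, draw

$$n_B=\lceil n\mu(B)\varrho_B/(2S)\rceil$$

independent points from $\mu(\cdot\,|B)$, each with weight $\mu(B)/n_B$. This uses at most $n$ points, and we complete the scheme with points of weight zero. A point drawn in $B$ has $np_i\le2S/\varrho_B$, so the scheme has resolution $2S$.

(ii) By separability, for each $r>0$ there is a finite partition in which one cell has measure at most $r$ and the others have diameter at most $r$. It gives $S\le2r+C\sqrt r$, and it can be used for all large $n$.

(iii) Let $0<r\le1$ and $j_0=\lfloor\log_2(1/r)\rfloor$. Put $X_0=\{\rho_X(\cdot,\bar x)\le1\}$ and $X_j=\{2^{j-1}<\rho_X(\cdot,\bar x)\le2^j\}$. For $0\le j\le j_0$ we have $4^jr\le2^j$, so $X_j$ splits into at most $C_X(2^jr)^{-d}$ cells of diameter at most $4^jr$. The rest of $X$ forms one cell, of measure at most $Me^{-\mathfrak a/(2r)}$. There are at most $C'_dr^{-d}$ cells in all, and (B3) gives

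$$S\le2r\sum_{j\ge0}4^j\mu(X_j)+Ce^{-\mathfrak a/(4r)}\le Cr.$$

For $n\ge2C_d'$ take $r=(2C_d'/n)^{1/d}$. For smaller $n$ use (i). □

In the rest of this section we fix a scheme of size $n$ and resolution $s$, take $\nu=\nu_n$, and write

$$\sigma(\tau)=s\big(\sqrt{\tau/n}+\tau/n\big).$$

This function is increasing, and $\sigma(\kappa\tau)\le\kappa\sigma(\tau)$ for $\kappa\ge1$.

**Lemma 3.6.** *If $\operatorname{Lip}(F)\le1$, $I\subseteq\{1,\dots,n\}$ and $\tau>0$, then*

$$\mathbb P\Big\{\Big|\sum_{i\in I}p_i\big(F(Y_i)-\mathbb EF(Y_i)\big)\Big|>2\sigma(\tau)\Big\}\le2e^{-\tau}.$$

*For $I=\{1,\dots,n\}$ the sum equals $\nu_n(F)-\mu(F)$.*

*Proof.* Bernstein's inequality [3, Theorem 2.10] states that if the $U_i$ are independent and $\sum_i\mathbb E|U_i|^k\le\frac{k!}2v_0c_0^{k-2}$ for all integers $k\ge2$, then $|\sum_i(U_i-\mathbb EU_i)|$ exceeds $\sqrt{2v_0\tau}+c_0\tau$ with probability at most $2e^{-\tau}$. For $U_i=p_i(F(Y_i)-F(z_i))$, condition (3.6) gives $\mathbb E|U_i|^k\le k!(s/n)^k$. So we may take $v_0=2s^2/n$ and $c_0=s/n$. □

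From now on, in statements about sampling schemes, $N$ denotes an integer such that *each $A_{\mathfrak d}(x)$ contains an $(s/n)$-net of itself with at most $N$ points*. For finite action sets, any bound on their cardinalities will do. If $A$ is a bounded subset of $\mathbb R^{d'}$, we can take $N\le C(1+n/s)^{d'}$, whatever the sets $A_{\mathfrak d}(x)$ are.

**Proposition 3.7.** *Let $t\ge1$.*

(i) *For each $\gamma>0$ there is a constant $\varepsilon_\gamma>0$ such that $\sigma(t)\le\varepsilon_\gamma$ implies $\mathbb P\{W_1(\mu,\nu_n)>\gamma\}\le e^{-t}/3$.*

(ii) *If $\mathcal V$ is non-random, $\ell\ge1$ and $\|v\|_*\le\ell$ for all $v\in\mathcal V$, then*

$$\mathbb P\Big\{\nu_n\text{ is admissible and }\Delta(\mathcal V)>C\ell\,\sigma\big(t+\log(nN|\mathcal V|)\big)\Big\}\le e^{-t}/3.$$

*Proof.* (i) By separability and dominated convergence, there is a finite set $Z\ni\bar x$ such that $D=\rho_X(\cdot,Z)$ satisfies $\mu(D)\le\gamma/12$. Choose a finite family $\mathcal G$ of 1-Lipschitz functions, containing $D$, such that every 1-Lipschitz $F$ with $F(\bar x)=0$ is within $\gamma/12$ on $Z$ of some $G\in\mathcal G$. Then $|F-G|\le\gamma/12+2D$ on $X$, and so

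$$W_1(\mu,\nu_n)\le\gamma/2+3\max_{G\in\mathcal G}|\nu_n(G)-\mu(G)|.$$

Apply Lemma 3.6 with $\tau=t+\log(6|\mathcal G|)\le C_\gamma t$, and take $\varepsilon_\gamma=\gamma/(12C_\gamma)$.

(ii) Let $\Omega_0$ be the event that $\nu_n$ is admissible, and put $m=2N|\mathcal V|$. The function $\mathcal E=\mathcal E_{\mathcal V}$ is jointly measurable in $x$ and the sample.

By (2.2), (3.2) and Lemma 3.1, the functions $\beta_\nu$ and $K_\nu v-Qv$ are $C\ell$-Lipschitz on $\mathbb K$ for every admissible $\nu$. For fixed $x$, let $\mathcal G_x$ consist of the functions

$$q(\cdot|x,a)/L\quad\text{and}\quad v(\cdot)\,q(\cdot|x,a)/(2L^2\ell w(x)),$$

where $v\in\mathcal V$ and $a$ ranges over the net of $A_{\mathfrak d}(x)$. These are at most $m$ non-random 1-Lipschitz functions, and every admissible $\nu$ satisfies

$$\mathcal E(x)\le C\ell\Big(s/n+\max_{G\in\mathcal G_x}|\nu(G)-\mu(G)|\Big).\tag{3.7}$$

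Lemma 3.6 now gives

$$\mathbb P\big(\Omega_0\cap\{\mathcal E(x)>C_1\ell\sigma(\tau)\}\big)\le2me^{-\tau}\quad\text{for }\tau\ge1.\tag{3.8}$$

Put $\tau_0=t+\log(24nm)$. We bound the two terms of $\Delta(\mathcal V)$ separately.

For the maximum over $\Gamma$, fix $i$ and condition on $Y_i=x$. For $G\in\mathcal G_x$, the $i$-th summand of $\nu_n(G)-\mu(G)$ has absolute value at most $p_i\rho_X(x,z_i)+s/n$. The other summands are independent of $Y_i$, so Lemma 3.6 applies to their sum. Moreover, by (3.6), $p_i\rho_X(Y_i,z_i)>s\tau_0/n$ has probability at most $2e^{-\tau_0}$. From (3.7) and Fubini's theorem we obtain

$$\mathbb P\big(\Omega_0\cap\{\mathcal E(Y_i)>C\ell\sigma(\tau_0)\}\big)\le(2m+2)e^{-\tau_0}\le e^{-t}/(6n).$$

We then take a union bound over $i$.

For the $L^2(\mu)$ norm, let $\xi$ be a standard exponential variable. By (3.8), $\mathbf 1_{\Omega_0}\mathcal E(x)$ is stochastically dominated by

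$$C_1\ell\,\sigma(\log(2m)+\xi)\le C_1\ell\,(1+\xi/\tau_0)\,\sigma(\tau_0).$$

Since $\mathbb E\xi^{\tau_0}\le\tau_0^{\tau_0}$ and $\tau_0\ge2$, Jensen's inequality and Fubini's theorem give

$$\mathbb E\big[\mathbf 1_{\Omega_0}\|\mathcal E\|_{L^2(\mu)}^{\tau_0}\big]\le\int\mathbb E\big[\mathbf 1_{\Omega_0}\mathcal E(x)^{\tau_0}\big]\mu(dx)\le(2C_1\ell\sigma(\tau_0))^{\tau_0}.$$

By Markov's inequality, $\Omega_0\cap\{\|\mathcal E\|_{L^2(\mu)}>2eC_1\ell\sigma(\tau_0)\}$ has probability at most $e^{-\tau_0}\le e^{-t}/6$. The result follows because $\tau_0\le5(t+\log(nN|\mathcal V|))$. □

## 4. Approximation of the optimal average cost

For the optimal value it suffices to take $\mathcal V=\{h\}$.

**Theorem 4.1.** *Under Assumptions A–D, every admissible $\nu$ satisfies*

$$\sup_{x\in X}|J^*_{\nu,\mathfrak d}(x)-g^*|\le C\big(\Delta(\{h\})+\mathfrak d\big).$$

*Proof.* By (3.5) and Definition 3.3, $|Q_\nu h-Qh|\le C\mathcal E_{\{h\}}w$ on $\mathbb K_{\mathfrak d}$. Together with (2.1), (3.1) and Lemma 2.3(iv), this gives

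$$|Th-h-g^*|\le C\big(\Delta(\{h\})+\mathfrak d\big)w\quad\text{on }\Gamma.\tag{4.1}$$

In the model $\mathcal M_{\nu,\mathfrak d}$ we have $x_k\in\Gamma$ for $k\ge1$, and $\limsup_kE[w(x_k)]\le4b$. Apply Lemma 2.2 with $\phi$ equal to the right-hand side of (4.1). It gives the required lower bound for every policy, and the upper bound for a policy that is greedy for $h$. □

For a scheme of size $n$ and resolution $s$, and for $t\ge1$, we define

$$\Lambda=t+\log\big(nN(1+1/s)\big),\qquad\varepsilon=\sigma(\Lambda)=s\Big(\sqrt{\Lambda/n}+\Lambda/n\Big).\tag{4.2}$$

**Theorem 4.2.** *Under Assumptions A–D there are constants $C$ and $\varepsilon_0\in(0,1)$ with the following property. If $\varepsilon\le\varepsilon_0$ then, with probability at least $1-\frac23e^{-t}$, the measure $\nu_n$ is admissible, $\Delta(\{h\})\le C\varepsilon$, and*

$$\sup_{x\in X}|J^*_{\nu_n,\mathfrak d}(x)-g^*|\le C(\varepsilon+\mathfrak d).$$

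*Proof.* Apply Proposition 3.7 with $\gamma=\mathfrak c$ and $\mathcal V=\{h\}$, and then Theorem 4.1. □

## 5. Approximation of an average cost optimal policy

We first construct the non-random functions that approximate the solutions of the sampled optimality equation. Let $\mathcal K$ be the set of $L$-Lipschitz functions $\psi:\mathbb K\to\mathbb R$ with $|\psi(x,a)|\le Lw(x)$. By (3.2), every operator $K_\nu$ maps the unit ball of $L^1(\nu)$ into this one set. We need to cover $\mathcal K$ at a single fixed scale.

**Lemma 5.1.** *There are a finite set $\Phi\subset\mathcal K$, whose cardinality is a constant, and a continuous function $\omega$ on $X$ with $0\le\omega\le2Lw$, such that:*

(i) *$\nu(\omega)\le1/4$ for every admissible $\nu$;*

(ii) *for each $\psi\in\mathcal K$ there is $\phi\in\Phi$ with $|\psi(x,a)-\phi(x,a)|\le\omega(x)$ on $\mathbb K$.*

*Proof.* Choose a finite set $Z\subset X$ such that $D=\rho_X(\cdot,Z)$ satisfies $\mu(D)\le\mathfrak c$, and put

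$$\omega=\min\{1/8+4L^2D,\ 2Lw\}.$$

An admissible $\nu$ has $\nu(D)\le2\mathfrak c=1/(32L^2)$, which proves (i).

The set $\mathbb K_Z=\bigcup_{z\in Z}\{z\}\times A(z)$ is compact. By the Arzelà–Ascoli theorem, there is a finite $\Phi\subset\mathcal K$ such that each $\psi\in\mathcal K$ is within $1/8$ on $\mathbb K_Z$ of some $\phi\in\Phi$. By (A1), any $(x,a)\in\mathbb K$ is within $(1+L)D(x)$ of $\mathbb K_Z$. Since $\psi-\phi$ is $2L$-Lipschitz and bounded by $2Lw$, statement (ii) follows. □

Fix $H\ge1$ and put $R_j=2^{-j}(H+L)(\mu(w)+1)$. Let $\mathcal U_0=\{h\}$, and let $\mathcal U_{j+1}$ consist of the functions

$$v'(x)=\min_{a\in A(x)}\{c(x,a)+Qv(x,a)+R_j\phi(x,a)\}-g^*,\qquad v\in\mathcal U_j,\ \phi\in\Phi.\tag{5.1}$$

For $k\ge0$, put $\mathcal V_k=\mathcal U_0\cup\dots\cup\mathcal U_{k+1}$. These families depend on $\mathcal M$ and $H$, but not on $\nu$ or $\mathfrak d$. They are used only in the analysis and need not be computed.

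**Lemma 5.2.** *We have $\log|\mathcal V_k|\le C(k+1)$. Moreover, for all $j\ge0$, $v\in\mathcal U_j$ and $\phi\in\Phi$,*

$$\|v\|_*\le C_H\quad\text{and}\quad\operatorname{Lip}(c+Qv+R_j\phi)\le C_H.$$

*Proof.* The first statement follows from $|\mathcal U_j|\le|\Phi|^j$. Let $m_j=\max_{v\in\mathcal U_j}\sup_{\mathbb K}Q|v-h|$, so that $m_0=0$. Comparing (5.1) with (2.1) gives

$$|v'-h|\le m_j+LR_jw.$$

Since $Qw\le b$, it follows that $m_{j+1}\le m_j+LbR_j$, and hence $m_j\le2LbR_0$ for all $j$. This bounds the $w$-norms uniformly in $j$. The Lipschitz bounds then follow from (2.2) and Lemma 2.3(ii). □

**Proposition 5.3.** *Let $\nu$ be admissible and $k\ge0$. Let $u$ be a measurable function with*

$$\|u\|_w\le H\quad\text{and}\quad\|Tu-u-g^*\|_w\le\eta.\tag{5.2}$$

*Write $\mathcal E=\mathcal E_{\mathcal V_k}$ and $\theta=\eta+\mathfrak d+2^{-k}+\Delta(\mathcal V_k)$. Then there is $v^*\in\mathcal V_k$ such that*

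$$|u-v^*|\le C_H(\theta+\mathcal E)\,w\quad\text{on }X.\tag{5.3}$$

*Proof.* Let $j$ be the largest index in $\{0,\dots,k\}$ for which some $v\in\mathcal U_j$ satisfies $\nu(|u-v|)\le R_j$, and fix such a $v$. This index exists because $\nu(|u-h|)\le(H+L)\nu(w)\le R_0$.

By (3.2), the function $\psi=K_\nu(u-v)/R_j$ belongs to $\mathcal K$. Choose $\phi\in\Phi$ as in Lemma 5.1(ii), and let $v^*\in\mathcal U_{j+1}\subseteq\mathcal V_k$ be the function (5.1) associated with $v$ and $\phi$. We have the identity

$$Q_\nu u-(Qv+R_j\phi)=(Q_\nu u-K_\nu u)+(K_\nu v-Qv)+R_j(\psi-\phi).$$

By (3.5), and because $v\in\mathcal V_k$, the right-hand side is bounded in absolute value on $\mathbb K_{\mathfrak d}$ by $(3bH+1)\mathcal Ew+R_j\omega$. The same bound therefore holds for the difference between $Tu(x)$ and the minimum of $c+Qv+R_j\phi$ over $A_{\mathfrak d}(x)$. Using (5.2), (3.1) and Lemma 5.2, we obtain

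$$|u-v^*|\le R_j\omega+C_H(\eta+\mathfrak d+\mathcal E)w\quad\text{on }X.\tag{5.4}$$

Since $\omega\le2Lw$, it remains to show that $R_j\le C_H\theta$.

If $j=k$, then $R_j=2^{-k}R_0\le R_0\theta$. Suppose that $j<k$. The maximality of $j$ gives $\nu(|u-v^*|)>R_{j+1}=R_j/2$. On the other hand, $\nu(\omega)\le1/4$ and $\mathcal E\le\theta$ on $\Gamma$, so integrating (5.4) gives

$$\nu(|u-v^*|)\le R_j/4+C_H\theta.$$

Hence $R_j\le4C_H\theta$, which completes the proof. □

**Theorem 5.4.** *Suppose that Assumptions A–D hold, that $\nu$ is admissible, and that $u$ is measurable and satisfies (5.2). If $f$ is greedy for $u$ then, for every $k\ge0$,*

$$\sup_{x\in X}J(x,f)-g^*\le C_H\big(\eta+\mathfrak d+2^{-k}+\Delta(\mathcal V_k)\big).$$

*Proof.* We keep the notation of Proposition 5.3. By (5.3), $\nu(|u-v^*|)\le C_H\theta$. By (5.3) and Lemma 2.3(i), $Q|u-v^*|\le C_H\theta$ on $\mathbb K$. Using also (3.2) and (3.5), we find that on $\mathbb K_{\mathfrak d}$

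$$\begin{aligned}|Q_\nu u-Qu|&\le|Q_\nu u-K_\nu u|+K_\nu|u-v^*|+|K_\nu v^*-Qv^*|+Q|u-v^*|\\&\le C_H(\theta+\mathcal E)w.\end{aligned}$$

Since $f$ is greedy for $u$, this and (5.2) give

$$c(x,f(x))+Qu(x,f(x))-u(x)-g^*\le C_H(\theta+\mathcal E(x))w(x)\quad\text{for all }x\in X.$$

The right-hand side has finite $w$-norm by (3.4). By Lemma 2.3(i), its expectation in the model $\mathcal M$ at any positive time is at most

$$C_Hb\,\|\theta+\mathcal E\|_{L^2(\mu)}\le2C_Hb\,\theta.$$

Lemma 2.2 completes the proof. □

We still have to produce a function satisfying (5.2). The model $\mathcal M_{\nu,\mathfrak d}$ need not have a constant optimal average cost, so we solve a discounted problem instead. Let $0<\lambda<1$ and $\alpha=1-\lambda$. The equation

$$V=T(\alpha V)\tag{5.5}$$

has a unique solution on the finite set $\Gamma$, by contraction, and the equation itself extends that solution to $X$. We denote by $f_\lambda$ any policy that is greedy for $\alpha V$. If the sets $A_{\mathfrak d}(x)$ are finite, then $V$ is obtained on $\Gamma$ from the usual linear program

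$$\text{maximize }\sum_{x\in\Gamma}V(x)\quad\text{subject to}\quad V(x)\le c(x,a)+\alpha Q_\nu V(x,a),\quad x\in\Gamma,\ a\in A_{\mathfrak d}(x).$$

**Lemma 5.5.** *Let $\nu$ be admissible and put $\theta_0=\lambda+\mathfrak d+\Delta(\{h\})$. The policy $f_\lambda$ is greedy for $u=\alpha(V-g^*/\lambda)$, and*

$$\|u\|_w\le C\theta_0/\lambda,\qquad\|Tu-u-g^*\|_w\le C\theta_0.$$

*Proof.* The functions $u$ and $\alpha V$ differ by a constant, so they have the same greedy policies. Put $U=V-g^*/\lambda$. Equation (5.5) becomes

$$U+g^*=T(\alpha U).\tag{5.6}$$

Thus $u=\alpha U$ and $Tu-u-g^*=\lambda U$, and it suffices to prove that $\|U\|_w\le C\theta_0/\lambda$.

By (3.3), $|T(\alpha h)-Th|\le3bL\lambda w$. Together with (4.1) and (5.6), this gives

$$|U-h|(x)\le\alpha\max_{a\in A_{\mathfrak d}(x)}Q_\nu|U-h|(x,a)+C_1\theta_0w(x)\quad\text{for }x\in\Gamma.$$

Let $\bar U=C_1\theta_0(2w+4b/\lambda)$. From (3.3) and $\alpha(1+1/\lambda)\le1/\lambda$ we get $\alpha Q_\nu\bar U+C_1\theta_0w\le\bar U$. Hence $m=\max_\Gamma(|U-h|-\bar U)$ satisfies $m\le\alpha m$, that is, $m\le0$.

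Since $\theta_0/\lambda\ge1$, we conclude that $|U|\le C(\theta_0/\lambda)w$ on $\Gamma$. By (5.6) and (3.3), the same bound holds on $X$ with a larger constant. □

We can now prove the main result.

**Theorem 5.6.** *Suppose that Assumptions A–D hold, and fix $\kappa\ge1$. Consider any sampling scheme of size $n$ and resolution $s$. Let $t\ge1$, and suppose that the number $\varepsilon$ in (4.2) is at most the constant $\varepsilon_0$ of Theorem 4.2. Then, with probability at least $1-e^{-t}$, the measure $\nu_n$ is admissible,*

$$\sup_{x\in X}|J^*_{\nu_n,\mathfrak d}(x)-g^*|\le C(\varepsilon+\mathfrak d),$$

*and, for every $\lambda\in(0,1)$ with $\varepsilon+\mathfrak d\le\kappa\lambda$,*

$$\sup_{x\in X}J(x,f_\lambda)-g^*\le C_\kappa\lambda.$$

*Proof.* We work on the event of Theorem 4.2, which gives the first bound. On this event $\theta_0\le C\kappa\lambda$ for all the values of $\lambda$ under consideration. By Lemma 5.5, the function $u$ satisfies (5.2) with $\eta=C\kappa\lambda$ and with a non-random $H=C\kappa$.

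Construct the families $\mathcal V_k$ for this $H$, and take $k=\lceil\log_2(1/\varepsilon)\rceil$. Since $\varepsilon\ge s/\sqrt n$, we have $k+1\le C\Lambda$. Lemma 5.2 then gives

$$t+\log(nN|\mathcal V_k|)\le C\Lambda.$$

The family $\mathcal V_k$ is non-random, and its members satisfy $\|v\|_*\le C_\kappa$. By Proposition 3.7(ii), $\Delta(\mathcal V_k)\le C_\kappa\varepsilon$ outside a further event of probability at most $e^{-t}/3$. Theorem 5.4 now bounds the loss of $f_\lambda$ by $C_\kappa(\lambda+\mathfrak d+\varepsilon)$, and hence by $C_\kappa\lambda$. □

**Corollary 5.7.** *Suppose that Assumptions A–D hold and that $A$ is a bounded subset of a Euclidean space. Use schemes of size $n$ and resolution $s_0n^{-1/d}$; such schemes exist if $X$ is at most $d$-dimensional. There are constants $C$ and $n_0$, depending also on $s_0$ and $d$, with the following property. If $n\ge n_0$, $1\le t\le n$,*

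$$\lambda=n^{-1/2-1/d}\sqrt{t+\log n}\quad\text{and}\quad\mathfrak d\le\lambda,$$

*then, with probability at least $1-e^{-t}=1-n\exp\{-n^{1+2/d}\lambda^2\}$,*

$$\sup_{x\in X}|J^*_{\nu_n,\mathfrak d}(x)-g^*|\le C\lambda\qquad\text{and}\qquad\sup_{x\in X}J(x,f_\lambda)-g^*\le C\lambda.$$

*Proof.* For $n\ge2$ we can choose $N$ with $\log N\le C\log n$. Then $\Lambda\le C(t+\log n)\le Cn$, so $\varepsilon\le C\lambda$. Also $\lambda\le\sqrt2\,n^{-1/d}$. Thus $\varepsilon\le\varepsilon_0$ and $\lambda<1$ for large $n$, and Theorem 5.6 applies with a constant $\kappa$. □

The discount factor in Corollary 5.7 depends only on $n$, $d$ and $t$. No bound on $h$ has to be known.

*Remark 5.8.* (a) The deterministic estimates contain the Wasserstein bounds of [5], with no restriction on the action space. By (3.4), Theorem 4.1 gives (1.1) for the value. Likewise, (3.4), Lemma 5.5 and Theorem 5.4 with $k\to\infty$ give $J(x,f_\lambda)\le g^*+C\lambda$ for every admissible $\nu$ with $W_1(\mu,\nu)+\mathfrak d\le\lambda<1$.

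(b) For the i.i.d. samples used in [5], Theorem 5.6 holds with $\varepsilon$ of order $\sqrt{(t+\log(nN))/n}$, on an arbitrary Borel state space.

(c) The particular policies of [5] also satisfy the bound in (b), under the hypotheses of that paper including its Assumption E. Indeed, [5, Theorem 5.3] provides $\mathfrak c_3>0$ and $H$ such that, when $W_1(\mu,\mu_n)\le\mathfrak c_3$, the function $J^*_{\mu_n,\mathfrak d}$ is a constant $g$ and $Tu=g+u$ has a solution with $\|u\|_w\le H$. The canonical policies of [5] are those greedy for $u$. So (5.2) holds with $\eta=|g-g^*|$. The proof of Theorem 5.6, with $\gamma=\min\{\mathfrak c,\mathfrak c_3\}$ in Proposition 3.7(i), bounds their loss by $C(\varepsilon+\mathfrak d)$, where $C$ and $\varepsilon_0$ now depend also on $H$ and $\mathfrak c_3$.

## 6. Optimality of the convergence rate

In this section $X=[0,1]^d$, $\mu$ is the Lebesgue measure, $w\equiv1$, and $A(x)=A$ is compact. The cost is the first coordinate of the state, $c(x,a)=x^{(1)}$. Let $\mathcal Q$ be the class of transition densities $q(y|x,a)=q(y|a)$ that do not depend on $x$, take values in $[1/2,3/2]$, and are 1-Lipschitz in $y$ and in $a$.

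For $q\in\mathcal Q$, put $G(a)=\int y^{(1)}q(y|a)\,dy$. Equation (2.1) holds with $h(x)=x^{(1)}$ and $g^*=\min_AG$, so Assumptions A–C hold with $L=2$. Under any policy, $E[c(x_{k+1},a_{k+1})]=E[G(a_k)]$, and the law of $x_k$ dominates $\mu/2$ for $k\ge1$. Hence every randomized stationary policy $\varphi$ satisfies

$$J(x,\varphi)-g^*\ge\frac12\int_X\int_A(G(a)-g^*)\,\varphi(da|y)\,dy.\tag{6.1}$$

**Definition 6.1.** An *$n$-state method* chooses points $y_1,\dots,y_n\in X$ one after another. After choosing $y_i$, it observes the whole function $q(y_i|\cdot,\cdot)$. It then returns a number $\hat g$ and a randomized stationary policy $\hat\varphi$. The choices and the outputs are measurable functions of the earlier observations and of a random seed whose law does not depend on $q$.

The procedure of Section 5 is an $n$-state method, because $\mathcal M_{\nu_n,\mathfrak d}$ involves $q$ only through the functions $q(Y_i|\cdot,\cdot)$.

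**Theorem 6.2.** *There is $c_d>0$, depending only on $d$, with the following property. Suppose that $A$ contains $N+1\ge2$ points at mutual distances at least $n^{-1/d}$. Let $t\ge1$ satisfy $t+\log N\le n$, and put*

$$\varepsilon=c_d\,n^{-1/2-1/d}\sqrt{t+\log N}.$$

*Then, for every $n$-state method and every $x\in X$,*

$$\sup_{q\in\mathcal Q}\mathbb P\{|\hat g-g^*|\ge\varepsilon\}\ge\frac{e^{-t}}{16}\qquad\text{and}\qquad\sup_{q\in\mathcal Q}\mathbb P\{J(x,\hat\varphi)-g^*\ge\varepsilon\}\ge\frac{e^{-t}}{16}.$$

*Proof.* *Step 1: a family of densities.* Put $m=8n$ and $r=1/(2\lceil m^{1/d}\rceil)$, so that $n^{-1/d}/32\le r\le n^{-1/d}$. Choose disjoint open cubes $B_1,\dots,B_m$ of side $r$ in $[0,1/2]\times[0,1]^{d-1}$. With $\mathbf e_1$ the first coordinate vector, define

$$\psi_i(y)=\operatorname{dist}(y,\mathbb R^d\setminus B_i)-\operatorname{dist}(y-\mathbf e_1/2,\mathbb R^d\setminus B_i).$$

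Then $|\psi_i|\le r/2$, $\int\psi_i\,dy=0$, and

$$\int y^{(1)}\psi_i(y)\,dy=-\gamma,\qquad\text{where }\gamma=\frac{r^{d+1}}{4(d+1)}.$$

Let $a^0,\dots,a^N$ be the given points of $A$, and put $\chi_j(a)=(1-2\rho_A(a,a^j)/r)^+$. The sets $\{\chi_j>0\}$ are disjoint. For a matrix $S=(S_{ij})_{1\le i\le m,\,0\le j\le N}$ with entries in $[-1,1]$, let

$$q_S(y|a)=1+\sum_{i,j}S_{ij}\psi_i(y)\chi_j(a).$$

This is a density with $|q_S-1|\le r/2$, and it is 1-Lipschitz in $y$. It is also 1-Lipschitz in $a$. Indeed, each $\frac r2\chi_j$ is 1-Lipschitz, and if $\chi_j(a)>0$ and $\chi_{j'}(a')>0$ with $j\ne j'$, then

$$\tfrac r2\big(\chi_j(a)+\chi_{j'}(a')\big)=r-\rho_A(a,a^j)-\rho_A(a',a^{j'})\le\rho_A(a,a').$$

Thus $q_S\in\mathcal Q$, and $G(a)=\frac12-\gamma\sum_j\chi_j(a)\sum_iS_{ij}$.

*Step 2: two prior distributions.* Let $k=\lfloor2\sqrt{n(t+\log N)}\rfloor$. Then

$$\sqrt{n(t+\log N)}\le k\le2n\quad\text{and}\quad k^2/m\le t+\log N.$$

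In every case, all entries of column $0$ equal $k/m$. Under $P_0$, the columns $1,\dots,N$ are independent and uniformly distributed on the vectors of $\{-1,1\}^m$ with sum $0$. The law $P_j$ differs from $P_0$ only in that column $j$ is uniform on the sign vectors with sum $2k$. Let $\bar P=N^{-1}\sum_{j=1}^NP_j$ and $O=\{\chi_0>0\}$. Then:

- under $P_0$, we have $g^*=\frac12-\gamma k$, and $G-g^*=\gamma k$ outside $O$;
- under $\bar P$, we have $g^*=\frac12-2\gamma k$, and $G-g^*\ge\gamma k$ on $O$.

We use the same symbols for the joint laws of $S$ and the independent seed.

*Step 3: the priors are hard to distinguish.* Each observation is determined by at most one row of $S$. We may therefore suppose that the method is shown entire rows, and that it looks at exactly $n$ distinct rows. Under each prior the rows are exchangeable. Given the past, the law of the next row shown thus does not depend on which unseen index is chosen. Consequently the data, meaning the seed and the rows in the order shown, have the same law as the seed and the first $n$ rows.

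Let $Z_j$ be the likelihood ratio of $P_j$ to $P_0$ for these data. It depends only on column $j$. Suppose that $i<n$ entries of this column have been shown, and that $l$ of them are positive. The next entry is positive with probability

$$p=\frac{m/2-l}{m-i}\in[3/7,4/7]$$

under $P_0$, and with probability $p+k/(m-i)$ under $P_j$. Under $P_0$, the corresponding factor of $Z_j$ has conditional second moment

$$1+\frac{k^2}{(m-i)^2p(1-p)}\le1+\frac{6k^2}{m^2}.$$

Therefore the second moment of $Z_j$ is at most $\exp\{6nk^2/m^2\}\le\exp\{k^2/m\}\le Ne^t$.

Under $P_0$ the $Z_j$ are independent with mean one, so their average has variance at most $e^t$. By the Cauchy–Schwarz inequality, every event $F$ determined by the data satisfies

$$\bar P(F)\le P_0(F)+\sqrt{e^tP_0(F)}.$$

It follows that

$$P_0(F)\ge e^{-t}/16\quad\text{or}\quad\bar P(F^c)\ge1/2.\tag{6.2}$$

*Step 4: conclusion.* For the value, take $F=\{\hat g\le\frac12-\frac32\gamma k\}$. By Step 2, $|\hat g-g^*|\ge\gamma k/2$ on $F$ under $P_0$, and on $F^c$ under $\bar P$.

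For the policy, take $F=\{\int\hat\varphi(O|y)\,dy\le1/2\}$. By Step 2 and (6.1), $J(x,\hat\varphi)-g^*\ge\gamma k/4$ on $F$ under $P_0$, and on $F^c$ under $\bar P$.

In both cases, (6.2) shows that some $q_S$ produces an error of at least $\gamma k/4$ with probability at least $e^{-t}/16$. Finally, $\gamma k/4\ge c_dn^{-1-1/d}\sqrt{n(t+\log N)}$ for a suitable $c_d>0$. □

**Corollary 6.3.** *Let $A=[0,1]$, let $n$ be large, and let $4\le t\le n/2$. The smallest error that an $n$-state method can guarantee on $\mathcal Q$ with probability at least $1-e^{-t}$ is of exact order*

$$n^{-1/2-1/d}\sqrt{t+\log n},$$

*both for the optimal value and for the loss of the policy. The implied constants depend only on $d$.*

*Proof.* The upper bound is Corollary 5.7, with a finite grid of actions. For the lower bound, apply Theorem 6.2 with $N=\lfloor n^{1/d}\rfloor$, the points $j/N$, and $t-3$ in place of $t$. Note that $e^{-(t-3)}/16>e^{-t}$, and that $t-3+\log N$ is at most $n$ and at least a positive multiple of $t+\log n$. □

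The models in $\mathcal Q$ satisfy $Q(\cdot|x,a)\ge\mu/2$, so the rate cannot be improved by assuming uniform ergodicity. Taking $t=n/2$ in Theorem 6.2 shows that deterministic methods have worst-case error at least of order $n^{-1/d}$. The logarithm in the lower bound comes from the continuum of actions; we make no claim that it is necessary for a fixed finite action set.

## 7. Application to an inventory model

We return to the example of [5, Section 7]. A warehouse has capacity $\Theta>0$, and the stock evolves according to

$$x_{k+1}=\max\{x_k+a_k-\xi_k,0\},\qquad X=A=[0,\Theta],\qquad A(x)=[0,\Theta-x].$$

The demands $\xi_k\ge0$ are i.i.d., with a density $\zeta$ that is Lipschitz on $[0,\Theta]$ and vanishes on $(-\infty,0]$. For positive $c_1,c_2,c_3$, the cost is

$$c(x,a)=c_1a+c_2(x+a)-c_3E[\min\{x+a,\xi_0\}].$$

As in [5], the metric on $X$ is obtained by moving the state $0$ to the point $-1$ of the real line. Let $\mu$ give mass $1/2$ to the state $0$ and spread the remaining mass uniformly on $(0,\Theta]$.

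For this measure, $W_1(\mu,\mu_n)$ is of order $n^{-1/2}$. To obtain ergodicity, [5, Proposition 7.1] also requires that $P\{\xi_0>\Theta\}>0$, so that one period's demand can empty a full warehouse.

Ergodicity can fail without that condition. Suppose that $\xi_0\le\Theta/3$, and consider the policy that orders up to $\Theta/2$ when $x\le\Theta/2$ and up to $\Theta$ otherwise. The laws of $\Theta/2-\xi_0$ and of $\Theta-\xi_0$ are both invariant under this policy. Assumption E of [5] implies uniqueness of the invariant measure [5, Lemma 5.1], so it fails here for every weight.

We make no assumption on the support of the demand. For $n\ge2$, take the state $0$ with weight $1/2$. Divide $(0,\Theta]$ into $n-1$ equal intervals, and draw independently one uniform point in each, with weight $1/(2(n-1))$.

**Proposition 7.1.** *For this model and this scheme, the conclusion of Corollary 5.7 holds with $d=1$. Thus, for large $n$, $1\le t\le n$ and $\mathfrak d\le\lambda=n^{-3/2}\sqrt{t+\log n}$, the error in the optimal value and the loss of $f_\lambda$ are $O(\lambda)$ with probability at least $1-e^{-t}$.*

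*Proof.* The transition density is $q(0|x,a)=2P\{\xi_0\ge x+a\}$ and $q(y|x,a)=2\Theta\zeta(x+a-y)$ for $y>0$. It is bounded and Lipschitz, so Assumptions A and B hold with $w\equiv1$. The scheme has resolution $4\Theta/n$.

It remains to check Assumption C. By the discounted optimality equation, $V_\alpha^*(x)+c_1x$ is the minimum over $z=x+a\in[x,\Theta]$ of a function of $z$ alone. It is therefore non-decreasing in $x$, and $V^*_\alpha(x)\ge V^*_\alpha(0)-c_1\Theta$.

For an upper bound, order nothing until the first time $\tau$ at which the stock is $0$, and act optimally afterwards. Since $(1-\alpha^\tau)|V^*_\alpha(0)|\le\tau\|c\|_\infty$, we obtain

$$V^*_\alpha(x)\le V^*_\alpha(0)+2\|c\|_\infty E[\tau].$$

The time $\tau$ is at most the number of periods needed for the cumulative demand to reach $\Theta$, and this number has finite mean. Hence $\sup_\alpha\|V^*_\alpha-V^*_\alpha(0)\|_\infty<\infty$, and Assumption C follows from Remark 2.1. □

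## References

[1] N.S. Bakhvalov, *On the approximate calculation of multiple integrals*, J. Complexity 31 (2015), pp. 502–516. Russian original published in 1959.

[2] D. Belomestny, J. Schoenmakers, and V. Zorina, *Weighted mesh algorithms for general Markov decision processes: Convergence and tractability*, J. Complexity 88 (2025), 101932.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, Oxford, 2013.

[4] C.-S. Chow and J.N. Tsitsiklis, *An optimal one-way multigrid algorithm for discrete-time stochastic control*, IEEE Trans. Automat. Control 36(8) (1991), pp. 898–914.

[5] F. Dufour and T. Prieto-Rumeau, *Approximation of average cost Markov decision processes using empirical distributions and concentration inequalities*, Stochastics 87(2) (2015), pp. 273–307.

[6] M. Efendiev, A. Miranville, and S. Zelik, *Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$*, C. R. Acad. Sci. Paris Sér. I Math. 330 (2000), pp. 713–718.

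[7] S. Haber, *A modified Monte-Carlo quadrature*, Math. Comp. 20 (1966), pp. 361–368.

[8] S. Heinrich and P. Mathé, *The Monte Carlo complexity of Fredholm integral equations*, Math. Comp. 60 (1993), pp. 257–278.

[9] S. Heinrich and E. Sindambiwe, *Monte Carlo complexity of parametric integration*, J. Complexity 15 (1999), pp. 317–341.

[10] O. Hernández-Lerma and J.B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, New York, 1996.

[11] A.D. Kara and S. Yüksel, *Approximations and learning for continuous state and action MDPs under average cost criteria*, arXiv:2308.07591.

[12] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[13] R.J. Kunsch and D. Rudolf, *Optimal confidence for Monte Carlo integration of smooth functions*, Adv. Comput. Math. 45 (2019), pp. 3095–3122.

[14] J. Rust, *Using randomization to break the curse of dimensionality*, Econometrica 65(3) (1997), pp. 487–516.

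[15] N. Saldi, S. Yüksel, and T. Linder, *On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces*, Math. Oper. Res. 42(4) (2017), pp. 945–978.

[16] P.J. Schweitzer and A. Federgruen, *The functional equations of undiscounted Markov renewal programming*, Math. Oper. Res. 3(4) (1978), pp. 308–321.

[17] J. Wang, M. Wang, and L.F. Yang, *Near sample-optimal reduction-based policy learning for average reward MDP*, arXiv:2212.00603.

[18] Y. Zhou, Y. Song, and S. Yüksel, *Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs*, arXiv:2410.14116.
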